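# On Minority Takeover in a Co-evolving Opinion-Leadership Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion-leadership model of Alutto, Zino, Johansson and Fontan, conviction builds leadership at rate $\alpha$ and disagreement erodes it at rate $\beta$. We ask whether a minority, subject to the same rules as everybody else, can bring the whole network to its side at a stable equilibrium. Suppose that the minority's initial opinions are at least $a>0$ and that all others lie in $[-b,0]$. If $\alpha/\beta\ge 2b/(a+b)$, even a single agent can do so on every strongly connected network, provided that leadership evolves slowly enough and starts in a suitable open set. The threshold is sharp: below it, a lone dissenter on a large complete graph cannot do so at any speed. At or above it, the critical mass in a uniformly mixed population with two initial opinions is of order $\tau^{-1/2}$ as the time scale $\tau$ of leadership grows. For strongly connected networks, nonzero initial opinions and large $\alpha/\beta$, we also determine, apart from ties, which divisions into two sides are stable.

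*Keywords:* opinion dynamics, minority influence, multistability.

## 1. Introduction

A small group sometimes overturns the position of a large one. The usual explanation is a critical mass of committed individuals: about 17% in the model of Galam and Jacobs (2007), about 10% in that of Xie et al. (2011), and about 25% in the experiments of Centola et al. (2018). In these studies, commitment is assigned in advance and cannot be lost. It is less clear what a minority can achieve when resistance to persuasion must be earned, and when isolation wears it down.

In the models of Taylor (1968) and Friedkin and Johnsen (1990), this resistance is a fixed parameter. One stubborn agent then captures agents who have no stubbornness of their own; see Abedini et al. (2026) for a recent application. Reynolds and Tudisco (2023) make stubbornness nonlinear and prove convergence to a unique positive equilibrium, for positive convictions on undirected networks. Alutto et al. (2026a) make it a state variable, called leadership, which obeys the same law for all agents. They study conditions for convergence to a single equilibrium. For a variant with replicator dynamics, Alutto et al. (2026b) note that there are several equilibria and give sufficient conditions for a given agent to end as a leader or as a follower.

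To our knowledge, it has not been asked whether the model of Alutto et al. (2026a) has a critical mass. Its two mechanisms pull in opposite directions. A dissenter is misaligned with its neighbors and loses leadership. But opponents who have been drawn close to the neutral opinion gain almost no leadership, and so hardly pull back toward their initial opinions.

We obtain three results. Let the supporters of a proposal start with opinions at least $a>0$, let the other agents start in $[-b,0]$, and put $\rho=\alpha/\beta$.

First, on a strongly connected network with at least one supporter, there is exactly one equilibrium at which all opinions are positive. If $\rho\ge 2b/(a+b)$ and leadership is slow enough, it is stable and is reached from an open set of initial leadership levels (Theorem 10).

Second, this threshold is sharp. In uniformly mixed populations with initial opinions $a$ and $-b$, the critical mass is bounded away from zero at all speeds if $\rho<2b/(a+b)$. Otherwise it is of order $\tau^{-1/2}$ for large leadership time scale $\tau$ (Theorem 13).

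Third, for strongly connected networks, nonzero initial opinions and large $\rho$, a shortest-path rule decides, apart from ties, which sign patterns are stable (Theorem 15). There can be $(1-o(1))2^n$ of them among $n$ agents.

Section 2 states the model and the question, and Section 3 gives an example. Section 4 studies the equilibria and their linearization. Section 5 determines when they can be reached, and Section 6 concludes.

## 2. Model Description

### 2.1 Notation

Inequalities and absolute values of vectors are entrywise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the all-ones vector. The network is a nonnegative row-stochastic matrix $W\in\mathbb R^{n\times n}$, with an edge $i\to j$ when $W_{ij}>0$. We put $L=I-W$ and $Y=\operatorname{diag}(y)$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants.

### 2.2 Dynamics and attainable verdicts

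Agent $i$ has an opinion $x_i$, a leadership level $y_i$ and an initial opinion $u_i\in[-1,1]$. The model of Alutto et al. (2026a), with their time-scale parameter $\tau>0$, is

$$
\begin{cases}
\dot x_i=-x_i+(1-y_i)(Wx)_i+y_iu_i,\\[2pt]
\tau\dot y_i=g_i(x,y):=\alpha(1-y_i)x_i^2-\beta y_i(Lx)_i^2,
\end{cases}
\qquad x(0)=u. \tag{1}
$$

Changing $\tau$ rescales $\alpha,\beta>0$ and preserves $\rho=\alpha/\beta$. The set $\Delta=[-1,1]^n\times[0,1]^n$ is positively invariant (their Lemma 1). Stability means local Lyapunov stability for the vector field in (1), with the parameter $u$ fixed.

**Definition 1.** A *verdict* is a vector $\sigma\in\{-1,1\}^n$. It is *attainable* if, for some $y(0)\in[0,1]^n$, the solution of (1) converges to a stable equilibrium whose opinions have signs $\sigma$. The *supporters* are the agents in $\mathcal S=\{i:u_i>0\}$. They *can win* if the verdict $\mathbf 1$ is attainable.

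**Assumption 2.** Every agent has a directed path, possibly of length zero, to $\mathcal S$. The numbers $a,b\in(0,1]$ satisfy $u_i\ge a$ for $i\in\mathcal S$ and $u_i\ge -b$ for all $i$.

The path condition is necessary for winning, since agents who violate it keep nonpositive opinions forever. We define

$$\rho_c=\frac{2b}{a+b}<2 .$$

## 3. An Illustrative Example

Take three agents with $W_{ij}=1/3$, $\rho=2$ and $u=(0.8864,-1,-1)$. The only supporter is outnumbered and is less convinced than either opponent. Substitution in (1) shows that

$$x=(0.8,\ 0.08,\ 0.08),\qquad y=\left(\tfrac{50}{59},\ \tfrac2{11},\ \tfrac2{11}\right)$$

is an equilibrium. Both opponents have changed sides. Their opinions are now too mild to earn the leadership they would need to change back.

By Theorem 7 below, this equilibrium is exponentially stable for every $\tau$. By Theorem 10, it is reached from $x(0)=u$ for large $\tau$ and suitable $y(0)$. Since (1) is invariant under $(x,u)\mapsto(-x,-u)$, another choice of $y(0)$ makes all three final opinions negative.

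## 4. Equilibria and Stability Analysis

Call an equilibrium $(x,y)$ *decided* if no $x_i$ vanishes. At such a point, put

$$m_i=(Wx)_i,\quad d_i=x_i-m_i,\quad r_i=\frac{m_i}{x_i},\quad s_i=1-y_i,\quad p_i=s_ir_i,\quad q_i=1+2p_i .$$

As in Alutto et al. (2026a), solving $g_i=0$ for $y_i$ shows that the decided equilibria are the solutions, with all $x_i\neq0$, of

$$d_i^3=\rho x_i^2(u_i-x_i),\qquad y_i=\frac{\rho x_i^2}{\rho x_i^2+d_i^2}\in(0,1]. \tag{2}$$

They satisfy

$$x_i=s_im_i+y_iu_i,\qquad d_i=y_i(u_i-m_i),\qquad 1-p_i=\frac{y_iu_i}{x_i}, \tag{3}$$

$$\rho s_i=y_i(1-r_i)^2,\qquad (1-r_i)^3=\rho\Big(\frac{u_i}{x_i}-1\Big). \tag{4}$$

The first identity in (3), at an index maximizing $|x_i|$, gives $\|x\|\le1$. If $x_iu_i<0$, then $p_i>1$ and hence $r_i>1$. Together with (2), this gives

$$|x_i|<|m_i|\quad\text{and}\quad \rho|u_i|x_i^2\le|m_i|^3\qquad\text{whenever }x_iu_i<0. \tag{5}$$

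We first show that a unanimous equilibrium exists. The uniqueness proof adapts to graphs a change of variables used for indefinite sublinear elliptic equations (Bandle et al., 1988; see the survey by Kaufmann et al., 2020).

**Proposition 3.** *Under Assumption 2, for every $\rho>0$, system (1) has exactly one equilibrium $(x^+,y^+)$ with $x^+>0$.*

**Proof.** Let $f_i(t)=\sqrt[3]{\rho t^2(u_i-t)}$. By (2), we must solve $(Lx)_i=f_i(x_i)$ with $x>0$.

Consider the set of $x\in[0,1]^n$ such that $(Lx)_i\le f_i(x_i)$ for all $i$. It is compact and closed under entrywise maxima. For $i\in\mathcal S$, it contains all small positive multiples of the $i$th unit vector. Hence it has a greatest element $x$, which is positive on $\mathcal S$.

Suppose that $(Lx)_i<f_i(x_i)$ for some $i$. Then $x_i<1$, because $x_i=1$ implies $(Lx)_i\ge0\ge f_i(1)$. A small increase of $x_i$ preserves the $i$th inequality and does not increase any other $(Lx)_j$. This contradicts maximality, so $x$ is a solution. If $x_i=0$, its equation gives $(Wx)_i=0$. Then $x$ vanishes along every path from $i$, which is impossible because some such path reaches $\mathcal S$. Thus $x>0$.

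For uniqueness, write $x_i=w_i^3$ and divide the $i$th equation by $w_i^2$:

$$\sum_jW_{ij}\,h(w_i,w_j-w_i)=\sqrt[3]{\rho(u_i-w_i^3)},\qquad h(t,\delta)=\frac{t^3-(t+\delta)^3}{t^2}.$$

The function $h$ decreases in $\delta$. Also, $\partial_th=\delta^2(3t+2\delta)/t^3\ge0$ when $t>0$ and $t+\delta>0$. Let $w,\tilde w$ be positive solutions, and suppose that $\tilde w-w$ has a positive maximum at $i$. Then $\tilde w_j-\tilde w_i\le w_j-w_i$ for all $j$, so

$$h(\tilde w_i,\tilde w_j-\tilde w_i)\ge h(\tilde w_i,w_j-w_i)\ge h(w_i,w_j-w_i).$$

Replacing $w$ by $\tilde w$ therefore does not decrease the left side of the $i$th equation, but it strictly decreases the right side. This contradiction gives $\tilde w\le w$, and symmetry gives equality. ∎

**Remark 4.** The unanimity concerns signs, and the converts' opinions may be very mild. Suppose that $u_i=-b$ outside $\mathcal S$ and $\rho b>1$. Induction using (5) gives $x_i^+\le(\rho b)^{1-(3/2)^\ell}$ for every agent at distance at least $\ell$ from $\mathcal S$.

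We next linearize at a decided equilibrium. Put $k_i=(\alpha x_i^2+\beta d_i^2)/\tau>0$. Since $\alpha s_ix_i=\beta y_id_i(1-r_i)$, perturbations $(\xi,\zeta)$ of $(x,y)$ obey

$$
\begin{aligned}
\dot\xi_i&=-\xi_i+s_i(W\xi)_i+\frac{d_i}{y_i}\zeta_i,\\
\dot\zeta_i&=-k_i\zeta_i+\frac{2\beta y_id_i}{\tau}\big((W\xi)_i-r_i\xi_i\big).
\end{aligned}\tag{6}
$$

Taking a Schur complement and using $\beta d_i^2=\tau k_is_i$, we obtain the characteristic polynomial

$$\chi(\lambda)=\det\big(\operatorname{diag}(D_i(\lambda))-\operatorname{diag}(N_i(\lambda))\,W\big), \tag{7}$$

where

$$D_i(\lambda)=\lambda^2+(1+k_i)\lambda+k_iq_i,\qquad N_i(\lambda)=s_i(\lambda+3k_i).$$

The function $G_i=N_i/D_i$ describes the response of agent $i$ to its neighbors. It has bounds that do not involve $\tau$.

**Lemma 5.** *If $p_i>-1/4$, then $D_i$ has no root with $\operatorname{Re}\lambda\ge0$, and on that half-plane*

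$$|G_i(\lambda)|\le s_i\max\Big\{1,\frac3{\sqrt{1+4p_i}}\Big\}.$$

*If $p_i\le-2$, then $|G_i|\le s_i$ on the imaginary axis.*

**Proof.** Drop the index, and let $\lambda=\mathrm i\omega$ with $\omega^2=kt$. Then

$$|G|^2=\frac{s^2(t+9k)}{k(q-t)^2+(1+k)^2t}\le\frac{s^2(t+9k)}{t+kH},\qquad H=(q-t)^2+2t .$$

We have $H=(t-2p)^2+1+4p\ge1+4p$. If $p\le-2$, then $q\le-3$ and $H\ge9$. This proves both bounds on the imaginary axis. If $p>-1/4$, the quadratic $D$ has positive coefficients, so its roots have negative real parts. As $G$ vanishes at infinity, the maximum modulus principle extends the bound to the half-plane. ∎

We combine these bounds by a standard small-gain argument. Call a vector $\gamma\ge0$ *small* if there is $v>0$ such that $\gamma_i(Wv)_i\le v_i$ for all $i$, and every agent has a path to an agent at which this inequality is strict.

**Lemma 6.** *If $\gamma$ is small and $\xi\in\mathbb C^n$ satisfies $|\xi|\le\operatorname{diag}(\gamma)W|\xi|$, then $\xi=0$. Consequently, a decided equilibrium is exponentially stable if all $q_i>0$ and $|G_i|\le\gamma_i$ on $\operatorname{Re}\lambda\ge0$ for a small $\gamma$.*

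**Proof.** Suppose that $M=\max_i|\xi_i|/v_i>0$. At a maximizer $i$,

$$Mv_i\le\gamma_i(W|\xi|)_i\le M\gamma_i(Wv)_i\le Mv_i .$$

Hence the defining inequality is an equality at $i$, and every out-neighbor of $i$ is a maximizer. This contradicts the path condition. For the second claim, a root of (7) with $\operatorname{Re}\lambda\ge0$ would give a nonzero $\xi$ with $\xi=\operatorname{diag}(G_i(\lambda))W\xi$. ∎

**Theorem 7.** *Under Assumption 2, if $\rho\ge2$, then $(x^+,y^+)$ is exponentially stable for every $\tau>0$.*

**Proof.** Here $r_i>0$, $p_i\ge0$ and $s_i<1$. By Lemmas 5 and 6 with $v=\mathbf 1$, it suffices to show that $9s_i^2<1+4p_i$. If $r_i\le1$, then (4) gives $s_i<1/(1+\rho)\le1/3$. If $r_i>1$, then $(r_i-1)^2=\rho s_i/(1-s_i)\ge4s_i^2$, so $p_i\ge s_i+2s_i^2\ge3s_i^2$. The inequality holds in both cases. ∎

## 5. Time-scale Separation

Stability does not by itself give attainability. The solution must start at $x(0)=u$, where every future convert is still on the other side. Whether the converts can cross depends on the speed of leadership.

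### 5.1 Fast-leadership regime

If leadership grows quickly compared with the exposure to dissent, the opponents become entrenched before they can be moved.

**Proposition 8.** *Let $b\in(0,1]$, and let $\mathcal O$ be a nonempty set such that $u_i\le-b$ and $\sum_{j\notin\mathcal O}W_{ij}\le\theta$ for all $i\in\mathcal O$. Put $\bar y=\rho b^2/(2\rho b^2+32)$. If*

$$0<\theta<\frac{b\bar y}4\qquad\text{and}\qquad \tau\theta^2<\frac{\alpha b^4}{128},$$

*then $x_i(t)<-b/2$ for all $i\in\mathcal O$, all $t\ge0$ and all $y(0)\in[0,1]^n$.*

**Proof.** Let $M(t)=\max_{i\in\mathcal O}x_i(t)$. An agent attaining this maximum has $(Wx)_i-x_i\le2\theta$, and hence

$$\dot x_i\le2\theta-y_i(b+M). \tag{8}$$

Thus $M(t)\le-b+2\theta t$. Suppose that $M$ first reaches $-b/2$ at time $T$, so that $T\ge b/(4\theta)$. On $[0,T]$, every $i\in\mathcal O$ satisfies

$$\tau\dot y_i\ge\frac{\alpha b^2}4(1-y_i)-4\beta y_i\ge\frac{\alpha b^2}8\qquad\text{whenever }y_i\le\bar y .$$

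Therefore $y_i(T)\ge\min\{\bar y,\ \alpha b^3/(32\tau\theta)\}>4\theta/b$. By (8), an agent reaching $-b/2$ at time $T$ has $\dot x_i(T)<0$, a contradiction. ∎

### 5.2 Slow-leadership regime

For large $\tau$, a weaker gain condition gives both stability and attainability. The proof uses the composite Lyapunov function of singular perturbation theory (Khalil, 2002, Chapter 11).

**Lemma 9.** *Let $(x^*,y^*)$ be a decided equilibrium with all $q_i>0$, and suppose that the vector with entries $\gamma_i=s_i\max\{1,3/q_i\}$ is small. Then there are $\tau_0$ and a neighborhood $U$ of $y^*$ in $[0,1]^n$ such that, for all $\tau\ge\tau_0$, the equilibrium is exponentially stable and attracts every solution of (1) with $y(0)\in U$.*

**Proof.** The matrix $B(y)=-I+(I-Y)W$ is Hurwitz near $y^*$, because $y^*>0$. Put $X(y)=-B(y)^{-1}Yu$, and let $A$ be the Jacobian of $y\mapsto g(X(y),y)$ at $y^*$.

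We claim that $A$ is Hurwitz. Let $A\zeta=\nu\zeta$ with $\operatorname{Re}\nu\ge0$, and put $\xi=X'(y^*)\zeta$ and $\kappa_i=\tau k_i$. As in (6),

$$\xi_i=s_i(W\xi)_i+\frac{d_i}{y_i^*}\zeta_i,\qquad(\nu+\kappa_i)\zeta_i=2\beta y_i^*d_i\big((W\xi)_i-r_i\xi_i\big).$$

Eliminating $\zeta_i$ gives $(\nu+q_i\kappa_i)\xi_i=s_i(\nu+3\kappa_i)(W\xi)_i$. Since $|\nu+3\kappa_i|\le\max\{1,3/q_i\}\,|\nu+q_i\kappa_i|$, Lemma 6 gives $\xi=0$. Then $\zeta=0$, which proves the claim.

Now use the coordinates $e=x-X(y)$ and $\zeta=y-y^*$. With constants independent of $\tau$,

$$\dot e=B(y)e+\tau^{-1}O(\|e\|+\|\zeta\|),\qquad\tau\dot\zeta=A\zeta+O(\|e\|+\|\zeta\|^2).$$

Take positive definite $P,Q$ with $A^\top P+PA=-I$ and $B(y^*)^\top Q+QB(y^*)=-I$. Let $V=e^\top Qe+\zeta^\top P\zeta$. On a neighborhood of the origin, with the neighborhood and the constant $C$ independent of $\tau$,

$$\dot V\le-\tfrac12\|e\|_2^2+\tau^{-1}\Big(-\tfrac12\|\zeta\|_2^2+C\|e\|_2\|\zeta\|_2+C\|e\|_2^2\Big).$$

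For large $\tau$, the right side is at most $-\frac14\|e\|_2^2-\frac1{4\tau}\|\zeta\|_2^2$. Hence the equilibrium is exponentially stable, and its basin contains a set $\{V<\delta\}$ with $\delta>0$ independent of $\tau$.

When $1/\tau=0$ and $y(0)=y^*$, the opinions converge from $u$ to $x^*$, so the solution enters $\{V<\delta\}$ in finite time. By continuous dependence, the same holds for all $(1/\tau,y(0))$ near $(0,y^*)$. ∎

**Theorem 10.** *Under Assumption 2, let $\rho\ge\rho_c$. There are $\tau_0$ and a neighborhood $U$ of $y^+$ in $[0,1]^n$ such that, for all $\tau\ge\tau_0$, the equilibrium $(x^+,y^+)$ is exponentially stable and attracts every solution of (1) with $y(0)\in U$. In particular, the supporters can win for $\tau\ge\tau_0$.*

**Proof.** We apply Lemma 9 at $(x,y)=(x^+,y^+)$, where $r_i>0$ and $q_i\ge1$. Choose the weights

$$v=x+b\mathbf 1,\qquad\text{so that}\qquad(Wv)_i=m_i+b .$$

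If $u_i\le0$, then $q_i\ge3$ by (3), so $\gamma_i=s_i$. Again by (3),

$$v_i-s_i(Wv)_i=y_i(u_i+b)\ge0. \tag{9}$$

If $u_i>0$, then $q_i<3$, so $\gamma_i=3s_i/q_i$. Using $q_ix_i=x_i+2s_im_i$, and then (3) and (4), we get

$$
\begin{aligned}
q_iv_i-3s_i(Wv)_i&=(x_i-s_im_i)+b\big(y_i-2s_i(1-r_i)\big)\\
&=y_i\Big(u_i+b-\frac{2b}{\rho}(1-r_i)^3\Big).
\end{aligned}\tag{10}
$$

This is strictly positive, because $(1-r_i)^3<1$ and $2b/\rho\le a+b\le u_i+b$. Every agent has a path to $\mathcal S$, so $\gamma$ is small. ∎

In particular, let the network be strongly connected, let both signs occur in $u$, and let $\alpha\ge2\beta$. For large $\tau$, either side can then win unanimously, whatever its size and its strength of conviction.

**Remark 11.** Theorem 3(ii) of Alutto et al. (2026a) asserts convergence to an equilibrium with $\min_i|x_i|\ge\varepsilon$. For fixed $\varepsilon$ and nonzero $u_i$, its hypothesis holds for all large $\rho$ and is unchanged by a common rescaling of $\alpha$ and $\beta$. But if $u_i<0$, then (5) gives $x_i^+\le(\rho|u_i|)^{-1/2}$, which is less than $\varepsilon$ for large $\rho$. By Theorem 10, that assertion needs a further restriction when the initial opinions have mixed signs. Its proof concerns the iterates of a fixed-point map rather than the flow of (1).

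Lemma 9 does not say how large $\tau$ must be. The Lyapunov–Perron method gives an explicit bound for reaching an equilibrium, with no separate dependence on $n$.

**Proposition 12.** *Let $(x^*,y^*)\in\Delta$ be an equilibrium with $\eta\le y_i^*\le1-\eta$ for all $i$, where $\eta>0$. If $\tau\ge68(\alpha+4\beta)/\eta^2$, then the solution of (1) converges to it for some $y(0)\in(0,1)^n$.*

**Proof.** Put $\Lambda=\alpha+4\beta$ and $\|f\|_*=\sup_{t\ge0}e^{\eta t/2}\|f(t)\|$. Let $\mathcal B$ be the complete metric space of continuous paths $y(\cdot)$ with $\|y-y^*\|_*\le\eta/4$. These paths satisfy $3\eta/4\le y_i(t)<1$.

Let $x,\tilde x$ solve the opinion equation driven by $y,\tilde y\in\mathcal B$. If they start in $[-1,1]^n$, they stay there. Their difference $w=x-\tilde x$ obeys

$$\dot w=-w+(I-Y)Ww+(Y-\tilde Y)(u-W\tilde x).$$

The upper right derivative of $\|w\|$ is therefore at most $-\frac34\eta\|w\|+2\|y-\tilde y\|$. Integrating gives

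$$\|x-\tilde x\|_*\le\|x(0)-\tilde x(0)\|+\frac8\eta\|y-\tilde y\|_*. \tag{11}$$

Write $x[y]$ for the solution starting at $u$. Comparison with the constant solution $(x^*,y^*)$ gives $\|x[y]-x^*\|_*\le4$. Define

$$(\mathcal Ty)(t)=y^*-\frac1\tau\int_t^\infty g\big(x[y](t'),y(t')\big)\,dt' .$$

On $\Delta$, we have $\|g(x,y)-g(\tilde x,\tilde y)\|\le\Lambda(2\|x-\tilde x\|+\|y-\tilde y\|)$. Since $g(x^*,y^*)=0$ and $\eta\le1/2$,

$$\|\mathcal Ty-y^*\|_*\le\frac{2\Lambda}{\tau\eta}\Big(8+\frac\eta4\Big)\le\frac{17\Lambda}{\tau\eta}\le\frac\eta4 .$$

By (11), the Lipschitz constant of $\mathcal T$ is at most

$$\frac{2\Lambda}{\tau\eta}\Big(\frac{16}\eta+1\Big)\le\frac{33\Lambda}{\tau\eta^2}<1 .$$

So $\mathcal T$ has a fixed point $y\in\mathcal B$. The pair $(x[y],y)$ solves (1) and converges to $(x^*,y^*)$. ∎

### 5.3 The critical mass

For $\theta\in(0,1)$, call $(W,u)$ *$\theta$-mixed* if all $u_i\in\{a,-b\}$ and $\sum_{j\in\mathcal S}W_{ij}=\theta$ for every $i$. The basic example is the complete graph, $W_{ij}=1/n$, with $\theta n$ supporters.

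**Theorem 13.** *Fix $a,b\in(0,1]$ and $\alpha,\beta>0$. There are $\theta_0,c,C>0$, depending only on these four numbers, such that the following hold for every $\theta$-mixed pair with $\theta\le\theta_0$.*

*(i) If $\rho<\rho_c$, the supporters cannot win for any $\tau>0$.*

*(ii) If $\rho\ge\rho_c$, they cannot win when $\tau\theta^2<c$. When $\tau\theta^2\ge C$, they win from a nonempty open set of initial leadership levels.*

**Proof.** Take $c=\alpha b^4/128$. For small $\theta$, Proposition 8 excludes winning when $\tau\theta^2<c$, in both (i) and (ii). From now on, let $\tau\theta^2\ge c$. All estimates below are for $\theta\to0$ and are uniform in such $\tau$ and in the network.

*The equilibrium.* Apply Proposition 3 to two agents with initial opinions $(a,-b)$ and both rows of the matrix equal to $(\theta,1-\theta)$. Copying their states to the two camps gives a positive equilibrium of our network, which is $(x^+,y^+)$ by uniqueness. We use the indices $S$ and $O$ for supporters and opponents. All agents see the same average $m=\theta x_S+(1-\theta)x_O$.

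By (2),

$$\rho x_O^2(b+x_O)=(m-x_O)^3=\theta^3(x_S-x_O)^3 .$$

Thus $x_O/x_S=O(\theta^{3/2})$ and $r_S\sim\theta$. By (4),

$$x_S\to\hat x:=\frac{\rho a}{1+\rho},\qquad s_S\to\frac1{1+\rho}.$$

It follows that $m\sim|d_O|\sim\theta\hat x$ and $x_O\asymp\theta^{3/2}$. From (3) and the definitions,

$$y_O\sim\frac{\theta\hat x}b,\qquad p_S\asymp\theta,\qquad p_O\asymp\theta^{-1/2},\qquad\tau k_S\asymp1,\qquad\tau k_O\asymp\theta^2. \tag{12}$$

*(i)* Let $\Phi=\theta G_S+(1-\theta)G_O$. This function is continuous on $[0,\infty)$ and tends to zero at infinity. If $\Phi(\lambda)=1$, then the vector $\xi_i=G_i(\lambda)$ satisfies $W\xi=\mathbf 1$, so $\lambda$ is a root of (7).

Evaluate $\Phi$ at $\lambda_0=\theta^{1/4}/\tau$. By (12) and $\tau\theta^2\ge c$,

$$\lambda_0=o(\theta),\qquad\frac{\lambda_0}{k_S}\to0,\qquad\frac{p_Ok_O}{\lambda_0}=O(\theta^{5/4}).$$

Since $D_i=(\lambda+1)(\lambda+k_i)+2p_ik_i$, we obtain $G_S(\lambda_0)\to3/(1+\rho)$ and

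$$G_O(\lambda_0)\ge\frac{1-y_O}{1+\lambda_0+2p_Ok_O/\lambda_0}=1-\frac{\theta\hat x}b+o(\theta).$$

Consequently,

$$\Phi(\lambda_0)-1\ge\theta\Big(\frac3{1+\rho}-1-\frac{\hat x}b\Big)+o(\theta)=\frac{2\theta}{1+\rho}\Big(1-\frac\rho{\rho_c}\Big)+o(\theta).$$

If $\rho<\rho_c$, this is positive for small $\theta$. Then $\Phi(\lambda)=1$ for some $\lambda>\lambda_0$, and the only equilibrium with positive opinions is unstable.

*(ii)* For small $\theta$, we have $p_S<2<p_O$. Lemma 5 then gives the gain bounds

$$\gamma_O=s_O,\qquad\gamma_S=\frac{3s_S}{\sqrt{1+4p_S}}.$$

Take $v=x^++b\mathbf 1$. The opponents satisfy (9). For the supporters, the quantity in (10) is at least $y_S(a+b)\big(1-(1-r_S)^3\big)\asymp\theta$. Replacing $q_S$ by $\sqrt{1+4p_S}$ changes it by $O(p_S^2)=O(\theta^2)$, so it stays positive. Hence $\gamma$ is small, and the equilibrium is exponentially stable by Lemma 6.

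By (12) and the limit of $s_S$, Proposition 12 applies with $\eta\asymp\theta$. For a suitable $C\ge c$, the equilibrium is thus reached from some $y(0)\in(0,1)^n$ whenever $\tau\theta^2\ge C$. Its basin is open, so it is also reached from all nearby $y(0)$. ∎

**Corollary 14.** *Fix $a,b\in(0,1]$ and $\alpha,\beta>0$. Every pair $(W,u)$ satisfying Assumption 2 admits a $\tau$ at which the supporters can win if and only if $\alpha/\beta\ge2b/(a+b)$.*

**Proof.** Sufficiency is Theorem 10. For necessity, apply Theorem 13(i) to a large complete graph with one supporter. ∎

For example, consider one dissenter facing $n-1$ equally convinced opponents on the complete graph, with $\alpha,\beta$ and $a=b$ fixed and $n$ large. The dissenter can win at some speed exactly when $\alpha\ge\beta$, and the required time scale is then of order $n^2$.

### 5.4 Split verdicts

Let $W$ be irreducible and all $u_i\ne0$. For a verdict $\sigma$, let $\mathcal K=\{i:\sigma_iu_i>0\}$ be the set of agents who keep their side. If $\mathcal K\ne\emptyset$, let $\ell_i$ be the length of a shortest path from $i$ to $\mathcal K$. Set $z_i=u_i$ on $\mathcal K$. For the other agents, in order of increasing $\ell_i$, define

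$$\mu_i=\sum_{j:\ \ell_j=\ell_i-1}W_{ij}z_j,\qquad z_i=\sigma_i\frac{|\mu_i|^{3/2}}{|u_i|^{1/2}} .$$

Thus $\mu_i$ is the pressure on a convert from those neighbors that are closer to $\mathcal K$.

**Theorem 15.** *Let $W$ be irreducible and all $u_i\ne0$. There is $\rho_0=\rho_0(W,u)$ such that the following hold for $\rho\ge\rho_0$ and every verdict $\sigma$.*

*(i) If $\mathcal K\ne\emptyset$ and $\sigma_i\mu_i>0$ for all $i\notin\mathcal K$, then for every $\tau$ there is exactly one stable equilibrium with signs $\sigma$. For large $\tau$, it is reached from a nonempty open set of initial leadership levels.*

*(ii) If $\mathcal K=\emptyset$, or if $\sigma_i\mu_i<0$ for some $i\notin\mathcal K$, then there is no stable equilibrium with signs $\sigma$, for any $\tau$.*

**Proof.** *Step 1: a stability test.* Consider an equilibrium with signs $\sigma$. Call agent $i$ *firm* if $|x_i|\ge|u_i|/2$, and *quiet* otherwise. The following estimates are uniform over equilibria and over the $k_i$.

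For a firm agent, $r_i$ is bounded. So (2) and (4) show that $x_i-u_i$, $s_i$ and $p_i$ are $O(1/\rho)$. In particular, firm agents belong to $\mathcal K$ when $\rho$ is large.

For a quiet agent, (4) gives $|1-r_i|\ge\rho^{1/3}$. By (3), $|d_i|\le2y_i$, and therefore

$$|1-p_i|=\frac{y_i|u_i|}{|x_i|}\ge\frac{|u_i|\,|1-r_i|}2\ge\frac{|u_i|\rho^{1/3}}2 .$$

The sign of $1-p_i$ is that of $u_ix_i$. For large $\rho$, a quiet agent thus has $p_i\le-2$ if $i\in\mathcal K$, and $p_i\ge2$ otherwise.

In all cases, $q_i\neq0$, so $D_i$ has no imaginary root, and Lemma 5 gives $|G_i|<1$ on the imaginary axis. Replace $W$ by $tW$ in (7), with $t\in[0,1]$. The resulting polynomials are monic of degree $2n$ and have no imaginary roots. Hence $\chi$ has as many roots in the right half-plane as $\prod_iD_i$, namely one for each $i$ with $q_i<0$.

So the equilibrium is stable exactly when every agent of $\mathcal K$ is firm. In that case, Lemma 9 applies with $v=\mathbf 1$.

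*Step 2: rescaling.* By (5), an agent maximizing $|x_i|$ belongs to $\mathcal K$. This settles the case $\mathcal K=\emptyset$. Otherwise, put $\epsilon_0=1$ and $\epsilon_\ell=\rho^{-1/2}\epsilon_{\ell-1}^{3/2}$, so that $\epsilon_\ell/\epsilon_{\ell-1}\to0$ as $\rho\to\infty$. Every edge $i\to j$ has $\ell_j\ge\ell_i-1$. By (5) and induction,

$$\max\{|x_i|:\ell_i\ge\ell\}=O(\epsilon_\ell).$$

In the bounded variables $w_i=x_i/\epsilon_{\ell_i}$, equation (2) reads

$$
\begin{aligned}
w_i^2(u_i-w_i)&=\rho^{-1}(Lx)_i^3&&(i\in\mathcal K),\\
w_i^2(u_i-\epsilon_{\ell_i}w_i)&=\big((Lx)_i/\epsilon_{\ell_i-1}\big)^3&&(i\notin\mathcal K).
\end{aligned}
$$

This is a polynomial system in $w$. As $\rho\to\infty$, its coefficients converge to those of

$$
\begin{aligned}
w_i^2(u_i-w_i)&=0&&(i\in\mathcal K),\\
u_iw_i^2&=-\Big(\sum_{j:\ \ell_j=\ell_i-1}W_{ij}w_j\Big)^3&&(i\notin\mathcal K).
\end{aligned}\tag{13}
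$$

Take any sequence of stable equilibria with signs $\sigma$ and $\rho\to\infty$. Each limit point $w$ solves (13) and has $\sigma_iw_i\ge0$. By Step 1, it also has $w_i=u_i$ on $\mathcal K$. Induction on $\ell_i$ gives $w=z$, and then (13) gives $\sigma_i\mu_i\ge0$ for all $i\notin\mathcal K$. This proves (ii).

Under the hypothesis of (i), $z$ solves (13). Order the agents by $\ell_i$. The Jacobian of (13) at $z$ is then triangular, with nonzero diagonal entries $-u_i^2$ on $\mathcal K$ and $2u_iz_i$ elsewhere. By the implicit function theorem, with the coefficients as parameters, there is exactly one solution near $z$ for large $\rho$. It has signs $\sigma$, and its agents in $\mathcal K$ are firm. By Step 1 it is stable, and by Lemma 9 it is reached as claimed. The preceding paragraph excludes stable solutions away from $z$. Since there are finitely many verdicts, one $\rho_0$ serves for all. ∎

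**Corollary 16.** *Suppose that the agents form two camps, $n_1\ge1$ with $u_i>0$ and $n_2\ge1$ with $u_i<0$, and that $W_{ij}>0$ exactly when $u_iu_j<0$. For large $\rho$, and then large $\tau$, exactly $(2^{n_1}-1)(2^{n_2}-1)+2$ verdicts are attainable.*

**Proof.** If $\mathcal K$ meets both camps, or equals one camp, every convert has $\ell_i=1$ and $\sigma_i\mu_i>0$. If $\mathcal K$ is a nonempty proper subset of one camp, the other members of that camp have $\ell_i=2$ and $\sigma_i\mu_i<0$. Theorem 15 gives the count. ∎

## 6. Conclusion

In the opinion-leadership model, the initial distribution of leadership can permanently decide which side the network takes. The ratio $\alpha/\beta=2b/(a+b)$ is the exact threshold at which an arbitrarily small minority becomes able to win on every strongly connected network. In uniformly mixed populations at or above this threshold, the critical mass is of order $\tau^{-1/2}$ for large $\tau$.

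Two questions remain open. The winning sets of initial leadership levels are open but may be small, and we have not estimated their size. Also, Theorem 13(i) excludes a stable unanimous equilibrium as the outcome, but for slow leadership it does not exclude oscillations in which all opinions stay positive.
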